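# Low-Rank Gradient Descent for Linearly Constrained Nonsmooth Spectral Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f(X)+\operatorname{tr}\phi(X)$ over symmetric $n\times n$ matrices subject to $m$ linear equations, where $f$ is smooth and $\phi$ is any closed proper convex function. We show that the Gauss-Southwell-$q$ theory of coordinate descent survives the loss of separability, with rank in place of the number of updated coordinates. A feasible step of rank at most $2m+2$ always attains $1/n$ of the descent predicted by the full proximal gradient step. This rank is exact: with rank $2m+1$, no feasible descent method has an iteration bound in terms of the dimensions, the condition number and the relative accuracy. With rank $4m+4$, if $f$ is convex and $L$-smooth in the nuclear norm, then $O(n\ln(e^0/\epsilon)+LR^2\ln^2 n/\epsilon)$ iterations reduce the optimality gap from $e^0$ to $\epsilon$. Here $R$ bounds the nuclear-norm distance from the initial level set to the solutions. The rate is linear under quadratic growth. The proof rests on an operator-norm inequality for the proximal map, in which the factor $\ln^2 n$ is optimal. Our steps are computed from full eigendecompositions, and our bounds concern rank and iteration counts.

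## 1 Introduction

Let $\mathbb S$ be the space of real symmetric $n\times n$ matrices with a fixed block-diagonal structure, $X=\operatorname{diag}(X^{(1)},X^{(2)},\dots)$. A single block is allowed. Our problem is

$$\min_{X\in\mathbb S}\ F(X)=f(X)+P(X)\quad\text{subject to}\quad \mathcal AX=b, \tag{1}$$

where $f$ is smooth, $\mathcal A:\mathbb S\to\mathbb R^m$ is linear, and

$$P(X)=\sum_i\operatorname{tr}\phi_i(X^{(i)}) \tag{2}$$

for proper, convex, lower semicontinuous (lsc) functions $\phi_i:\mathbb R\to(-\infty,\infty]$. Such a $P$ is proper, convex and lsc [10]. Examples are the constraints $X\succeq0$ and $0\preceq X\preceq I$, the nuclear norm, $-\ln\det X$, and $\operatorname{tr}X\ln X$. Thus (1) covers semidefinite programming, matrix completion and quantum state estimation.

When all blocks have order one, $P$ is separable. For this case Tseng and Yun [15] proved that some $m+1$ coordinates carry at least $1/n$ of the descent predicted for all coordinates. This makes their Gauss-Southwell-$q$ rule implementable with small blocks and gives its $O(1/\epsilon)$ complexity. They also showed that the statement fails for nonseparable $P$, and they asked about the group Lasso. Sharper rates for greedy rules, measured in the 1-norm, were later obtained in [8, 11, 13], again for separable $P$.

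For matrices, the counterpart of a sparse update is a low-rank update. Such updates are well understood on the set $\{X\succeq0,\ \operatorname{tr}X=1\}$ and for the nuclear norm. There, Frank–Wolfe and related methods converge sublinearly [5, 7]. They converge linearly if the updates have the rank of the solution [2], and Garber [6] recently obtained linear convergence on the former set without strict complementarity. General equations are handled in [17] by giving up feasibility of the iterates. Row-by-row methods [16] make rank-two updates but rely on special constraints. We know of no feasible method of bounded rank with a complexity bound for general $\phi_i$ and $\mathcal A$.

We obtain three results.

1. For every $P$ of the form (2), a feasible step of rank at most $2m+2$ attains $1/n$ of the full predicted descent (Proposition 5.1). The step comes from a matrix version of the conformal realization used in [15].

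2. Steps of rank at most $4m+4$ give rates in the nuclear norm (Theorem 4.2 and Proposition 6.2). For convex $f$ that is smooth in this norm, the number of iterations is
$$O\Big(n\ln\frac{e^0}{\epsilon}+\frac{LR^2\ln^2 n}{\epsilon}\Big),\qquad\text{and}\qquad O\Big(\Big(n+\frac{L\ln^2n}{\mu}\Big)\ln\frac{e^0}{\epsilon}\Big)$$
under quadratic growth with modulus $\mu$ in the same norm. The hidden constants are absolute. No constraint qualification, eigenvalue gap or low-rank solution is assumed.

3. The rank $2m+2$ cannot be lowered, even for $X\succeq0$ and a quadratic $f$ with identity Hessian (Theorem 7.1). This contrasts with the bound $\sqrt{2m}$ of Barvinok and Pataki [3, 12] on the rank of extreme points. For the semidefinite cone we reconcile the two: rank $O(\sqrt{ms})$ suffices, where $s$ is the logarithm of a data-dependent ratio (Proposition 5.2).

As in [15], we extract the step from full proximal directions. An iteration therefore needs more linear algebra than a Frank–Wolfe iteration, and we claim no gain in arithmetic on the special sets treated in [2, 5, 6, 7].

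We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. Also $\langle X,Y\rangle=\operatorname{tr}X^TY$ and $[X,Y]=XY-YX$. The feasible set $\mathcal X=\{X\in\operatorname{dom}P:\mathcal AX=b\}$ is assumed nonempty.

## 2 Low-Rank Gradient Descent Method

We use the following assumption.

**Assumption 1.** $f$ is differentiable on an open set containing $\mathcal X$, $F^*=\inf_{\mathcal X}F$ is finite, and for some $L>0$,
$$f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac L8\|Y-X\|_*^2\qquad\forall X,Y\in\mathcal X .$$

The inequality holds when $\|\nabla f(X)-\nabla f(Y)\|\le\frac L4\|X-Y\|_*$. This Lipschitz constant never exceeds the Frobenius one, and for $f(X)=(\operatorname{tr}X)^2$ it is $n$ times smaller.

Fix $X\in\mathcal X$. The model at $X$ and its full predicted descent are
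$$q(\Delta)=\langle\nabla f(X),\Delta\rangle+\tfrac L2\|\Delta\|_F^2+P(X+\Delta)-P(X),\qquad \gamma=-\min_{\mathcal A\Delta=0}q(\Delta). \tag{3}$$

A *move* is a matrix in $\mathbb S$ of rank at most 4 that is nonzero in at most one block. A *mixture* consists of at most $m+1$ moves $\Delta_i$, with $q(\Delta_i)<\infty$, and weights $t_i\ge0$ such that
$$\sum_it_i=1,\qquad \sum_it_i\,\mathcal A\Delta_i=0 .$$
Its *step* is $\Delta=\sum_it_i\Delta_i$, and its *predicted descent* is $\delta=-\sum_it_iq(\Delta_i)$. By convexity, $q(\Delta)\le-\delta$. The step has rank at most $4m+4$, and at most $2m+2$ if every move has rank at most two.

**Lemma 2.1.** *Under Assumption 1, every mixture satisfies $X+\Delta\in\mathcal X$ and $F(X+\Delta)\le F(X)-\delta$.*

**Proof.** Convexity gives $P(X+\Delta)\le\sum_it_iP(X+\Delta_i)<\infty$ and
$$\|\Delta\|_*^2\le\sum_it_i\|\Delta_i\|_*^2\le4\sum_it_i\|\Delta_i\|_F^2.$$
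Now apply Assumption 1. ∎

> **LRGD method.** Choose $X^0\in\mathcal X$. For $k=0,1,\dots$, choose a mixture at $X^k$, with step $\Delta^k$, and set $X^{k+1}=X^k+\Delta^k$.

We use two rules for choosing the mixture, each with a parameter $\upsilon\in(0,1]$. The first is the analogue of the Gauss-Southwell-$q$ rule:
$$\delta\ge\upsilon\gamma/n. \tag{4}$$

For the second, let $q_\lambda(\Delta)=q(\Delta)-\lambda^T\mathcal A\Delta$ for $\lambda\in\mathbb R^m$. Let $D_\lambda$ minimize $q_\lambda$ over $\mathbb S$, and put $\gamma_\lambda=-q_\lambda(D_\lambda)$. With $\kappa=4100\ln(2n)$, define
$$\sigma_\lambda=\max\Big\{\frac{\gamma_\lambda}{n},\ \frac{L\|D_\lambda\|^2}{\kappa^2}\Big\},\qquad \sigma=\inf_\lambda\sigma_\lambda .$$
The constant in $\kappa$ has not been optimized. The second rule is
$$\delta\ge\upsilon\sigma. \tag{5}$$
Since $\gamma_\lambda\ge\gamma$, rule (5) implies rule (4). Sections 5 and 6 show that both rules can always be met with $\upsilon=1$, the first by moves of rank at most two.

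## 3 Properties of the predicted descent

The next lemma compares $\gamma$ and $\sigma$ with the linearized descent toward any feasible point.

**Lemma 3.1.** *Let $X,Y\in\mathcal X$, and suppose that $a=\langle\nabla f(X),X-Y\rangle+P(X)-P(Y)$ is positive. Then*
$$\frac\gamma n\ge\min\Big\{\frac a{2n},\frac{a^2}{2nL\|Y-X\|_F^2}\Big\},\qquad \sigma\ge\min\Big\{\frac a{2n},\frac{a^2}{4\kappa^2L\|Y-X\|_*^2}\Big\}.$$

**Proof.** For $t\in[0,1]$, convexity of $P$ gives $q(t(Y-X))\le-ta+\frac L2t^2\|Y-X\|_F^2$. Minimizing over $t$ proves the first bound.

For the second, fix $\lambda$ and write $D=D_\lambda$ and $G=\nabla f(X)-\mathcal A^*\lambda$. Optimality of $D$ gives $-G-LD\in\partial P(X+D)$, so
$$P(Y)\ge P(X+D)-\langle G+LD,\ Y-X-D\rangle .$$
Since $\mathcal A(Y-X)=0$, we have $a=\langle G,X-Y\rangle+P(X)-P(Y)$. Therefore
$$a\le\gamma_\lambda-\tfrac L2\|D\|_F^2+L\langle D,Y-X\rangle\le n\sigma_\lambda+\kappa\sqrt{L\sigma_\lambda}\,\|Y-X\|_* .$$
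Take the infimum over $\lambda$. One of the two resulting terms is at least $a/2$. ∎

## 4 Convergence rate and complexity analysis

Let $e^k=F(X^k)-F^*$. Our first bound needs no convexity and depends on $n$ only through $\kappa$.

**Theorem 4.1.** *Under Assumption 1 and rule (5), for every $T\ge1$ one of $X^0,\dots,X^{T-1}$ satisfies*
$$\inf_\lambda L\|D_\lambda\|\le\kappa\sqrt{\frac{Le^0}{\upsilon T}} .$$

**Proof.** By Lemma 2.1, the predicted descents sum to at most $e^0$. Hence $\sigma\le e^0/(\upsilon T)$ at one of these iterates. ∎

**Theorem 4.2.** *Suppose that Assumption 1 holds, $f$ is convex, and (1) has a solution. Let $\{X^k\}$ be generated by the LRGD method in one of two ways:*

- *by rule (4), in which case $c=2nL$ and $\operatorname{dist}$ denotes the Frobenius distance to the solution set;*
- *by rule (5), in which case $c=4\kappa^2L$ and $\operatorname{dist}$ denotes the nuclear-norm distance to the solution set.*

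*Then the following hold.*

**(a)** *If $\operatorname{dist}(X^k)\le R$ for all $k$, and $0<\epsilon<e^0$, then $e^k\le\epsilon$ whenever*
$$k\ge\frac1\upsilon\Big(2n\ln\frac{e^0}\epsilon+\frac{cR^2}\epsilon\Big).$$

**(b)** *If $e^k\ge\frac\mu2\operatorname{dist}(X^k)^2$ for all $k$, where $\mu>0$, then*
$$e^{k+1}\le\Big(1-\upsilon\min\Big\{\frac1{2n},\frac\mu{2c}\Big\}\Big)e^k .$$

**Proof.** The sequence $e^k$ is nonincreasing. If $e^k>0$, apply Lemma 3.1 with $Y$ a solution nearest to $X^k$. Convexity of $f$ gives $a\ge e^k$, so Lemma 2.1 yields
$$e^{k+1}\le e^k-\upsilon\min\Big\{\frac{e^k}{2n},\frac{(e^k)^2}{c\operatorname{dist}(X^k)^2}\Big\}.$$
This proves (b).

For (a), suppose $e^k>\epsilon$. Each earlier iteration either multiplies the gap by at most $1-\upsilon/(2n)$, or raises its reciprocal by at least $\upsilon/(cR^2)$. There are fewer than $(2n/\upsilon)\ln(e^0/\epsilon)$ iterations of the first kind and fewer than $cR^2/(\upsilon\epsilon)$ of the second. ∎

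For example, suppose that all feasible matrices are positive semidefinite with trace one, and use rule (5) with $\upsilon=1$. Then $R\le2$, and $O(n\ln(e^0/\epsilon)+L\ln^2n/\epsilon)$ iterations suffice, whatever the other constraints and the $\phi_i$ may be.

Suppose also that every solution $Y$ has rank at most $r$. Then $Y-X$ has trace zero and at most $r$ positive eigenvalues, so $\|Y-X\|_*^2\le4r\|Y-X\|_F^2$. Quadratic growth with modulus $\mu_F$ in the Frobenius norm then gives
$$O\big((n+rL\ln^2n/\mu_F)\ln(e^0/\epsilon)\big)$$
iterations, without knowledge of $r$.

## 5 Selection of rank-two moves

We need one form of Jensen's inequality. Suppose $\phi$ is convex and finite on the spectrum of $X$, and $V$ has orthonormal columns. Then $\operatorname{tr}\phi(V^TXV)\le\operatorname{tr}V^T\phi(X)V$. This follows by applying $\phi(v^TXv)\le v^T\phi(X)v$ along an eigenbasis of $V^TXV$.

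For a unit vector $v$ and a scalar $y$, define
$$X\{v,y\}=(I-vv^T)X(I-vv^T)+yvv^T .$$
The range of $X\{v,y\}-X$ lies in the span of $v$ and $Xv$, so its rank is at most two. Letting the columns of $V$ span $v^\perp$, we obtain
$$\operatorname{tr}\phi(X\{v,y\})-\operatorname{tr}\phi(X)\le\phi(y)-v^T\phi(X)v. \tag{6}$$

The following lemma takes the place of [15, Lemma 6.1]. The decomposition in it does not depend on $P$.

**Lemma 5.1.** *For any $X,Y\in\operatorname{dom}P$, there are moves $\Delta_1,\dots,\Delta_n$ of rank at most two such that $\sum_j\Delta_j=Y-X$ and*
$$\sum_j\|\Delta_j\|_F^2\le\|Y-X\|_F^2,\qquad \sum_j\big(P(X+\Delta_j)-P(X)\big)\le P(Y)-P(X).$$

**Proof.** It suffices to treat one block. Work in an orthonormal basis $v_1,\dots,v_n$ of eigenvectors of $X+Y$. In this basis, $Y_{ij}=-X_{ij}$ for $i\ne j$. Put
$$\Delta_j=X\{v_j,Y_{jj}\}-X .$$
Its $(j,j)$ entry is $(Y-X)_{jj}$. For $i\ne j$, its $(i,j)$ and $(j,i)$ entries equal $-X_{ij}=\frac12(Y-X)_{ij}$. All other entries vanish. This proves the identity and the first inequality. By (6),
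$$\sum_j\big(P(X+\Delta_j)-P(X)\big)\le\sum_j\phi(Y_{jj})-\operatorname{tr}\phi(X)\le P(Y)-P(X).\qquad∎$$

**Proposition 5.1.** *At every $X\in\mathcal X$ there is a mixture of moves of rank at most two with $\delta\ge\gamma/n$. Its step has rank at most $2m+2$.*

**Proof.** Let $D$ attain the minimum in (3), and apply Lemma 5.1 with $Y=X+D$. The weights $t_j=1/n$ satisfy
$$\sum_jt_j=1,\qquad\sum_jt_j\mathcal A\Delta_j=0,\qquad\sum_jt_jq(\Delta_j)\le-\gamma/n.$$
Minimize the last sum over $t\ge0$ subject to these $m+1$ equations. A basic optimal solution has at most $m+1$ positive weights. ∎

Given $D$, this mixture is easy to find. One replaces each $q(\Delta_j)$ by its upper bound from (6), and removes weights by Gaussian elimination without increasing the objective. This takes two eigendecompositions and $O((m+1)n^3)$ further operations.

Proposition 5.1 says nothing about rank when $m\ge n/2$. For the semidefinite cone, the next result covers this range. It combines a different decomposition with the rank reduction of [3, 12].

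**Proposition 5.2.** *Let $\mathbb S$ have one block, and let $P$ be the indicator function of $\{X\succeq0\}$. Suppose $\gamma>0$ at $X\in\mathcal X$, and put*
$$\bar d=\sqrt{2\gamma/L},\qquad s=2+\log_2\big(\sqrt n\,(2+4\|X\|/\bar d)\big).$$
*Then some mixture has $\delta\ge\gamma/(20n)$ and a step of rank at most $2\sqrt{2s(m+1)}$.*

**Proof.** Let $D$ attain the minimum in (3), and let $G=\nabla f(X)$. Then $\langle G,D\rangle\le-\gamma$, and strong convexity gives $\|D\|_F\le\bar d$. Put
$$U=X^{1/2},\qquad V=(X+D)^{1/2},\qquad S=V+U,\qquad T=V-U.$$
For a unit vector $z$, let $\Delta(z)=Vzz^TV-Uzz^TU$. Then $X+\Delta(z)\succeq0$. Also $\Delta(z)$ is the symmetric part of $(Tz)(Sz)^T$, so $\|\Delta(z)\|_F\le\|Tz\|\|Sz\|$.

Let $u_j,v_i$ be orthonormal eigenvectors of $U,V$, with eigenvalues $\alpha_j,\beta_i\ge0$. For $M=T,\ TU,\ VT,\ D$, the number $v_i^TMu_j$ equals $(\beta_i-\alpha_j)v_i^Tu_j$ multiplied by $1,\ \alpha_j,\ \beta_i,\ \alpha_j+\beta_i$, respectively. Hence
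$$\|TS\|_F^2\le2\|TU\|_F^2+2\|VT\|_F^2\le2\|D\|_F^2,$$
$$\|T\|_F^2\le\sum_{i,j}|\beta_i^2-\alpha_j^2|(v_i^Tu_j)^2\le\sqrt n\,\|D\|_F .$$

Let $\eta=\bar d/\sqrt n$. Let $E_0$ be the spectral subspace of $S^2$ for $[0,\eta]$, and for $i\ge1$ let $E_i$ be the one for $(2^{i-1}\eta,2^i\eta]$. Since $\|S\|^2\le4\|X\|+2\bar d$, at most $s$ of these subspaces are nonzero. For a unit vector $z\in E_i$,
$$q\big(\Delta(z)/10\big)\le\tfrac1{10}\langle G,\Delta(z)\rangle+\tfrac L{200}2^i\eta\|Tz\|^2=:z^TC_iz ,$$
where $C_i$ is a symmetric operator on $E_i$. Summing over an eigenbasis of $S$ gives
$$\sum_i\operatorname{tr}C_i\le-\frac\gamma{10}+\frac L{200}\big(2\|TS\|_F^2+\eta\|T\|_F^2\big)\le-\frac\gamma{10}+\frac{5L\bar d^2}{200}=-\frac\gamma{20}.$$

Now minimize $\sum_i\langle C_i,M_i\rangle$ over $M=\bigoplus_iM_i\succeq0$ subject to
$$\operatorname{tr}M=1,\qquad\mathcal A(VMV-UMU)=0.$$
The matrix $I/n$ is feasible, so the minimum is at most $-\gamma/(20n)$. At an extreme optimal point, the ranks $r_i$ of the $M_i$ satisfy $\sum_ir_i(r_i+1)/2\le m+1$. Otherwise a nonzero symmetric perturbation on their ranges would preserve all $m+1$ equations. Thus $\sum_ir_i\le\min\{m+1,\sqrt{2s(m+1)}\}$. Take the moves $\Delta(z)/10$ for the eigenvectors $z$ of the $M_i$, weighted by their eigenvalues. ∎

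## 6 Selection for the nuclear norm

To satisfy (5), we need a single move whose descent is comparable to the squared *operator* norm of the proximal direction. For diagonal matrices one updates the largest entry. In general, truncating the direction to its leading eigenvector may leave $\operatorname{dom}P$. We use instead either a move of the form (6) or a plane rotation, which does not change $P$. Descent by rotations goes back to Jacobi; see also [4]. The difficulty is to find a good plane when the eigenvalues lie on many scales.

For a set $J$ of $t\ge1$ consecutive integers, let $3J$ be the concentric set of $3t$ consecutive integers. Call a pair $(A,B)$ of sets of integers *separated* if $B\subseteq J$ and $A\cap3J=\emptyset$ for some such $J$. The following lemma is a weighted one-dimensional form of the semi-separated pair decompositions of computational geometry [1]. It is proved in the Appendix.

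**Lemma 6.1.** *Let $S$ be a set of at most $n$ integers, with weights $p_i\ge0$. There are separated pairs $(A_l,B_l)$ of subsets of $S$ with two properties. Each $\{i,j\}\subseteq S$ with $|i-j|\ge2$ has one element in $A_l$ and the other in $B_l$ for exactly one $l$, and*
$$\sum_l\big(p(A_l)+p(B_l)\big)\le165\ln(2n)\,p(S).$$

The main result of this section is the following.

**Proposition 6.1.** *For every $X\in\mathcal X$ and $\lambda\in\mathbb R^m$, there is a move $\Delta$ with $q_\lambda(\Delta)\le-L\|D_\lambda\|^2/\kappa^2$.*

**Proof.** The function $q_\lambda$ is a sum over the blocks, so we may work in a block where $\|D_\lambda\|$ is attained. Dividing by $L$, we may assume $L=1$. Write $D=D_\lambda$ and $d=\|D\|$, and assume $d>0$. Put
$$\psi(x)=\phi(x)+x^2/2,\qquad W=X-\nabla f(X)+\mathcal A^*\lambda.$$
Then
$$q_\lambda(\Delta)=\operatorname{tr}\psi(X+\Delta)-\operatorname{tr}\psi(X)-\langle W,\Delta\rangle. \tag{7}$$

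Let $h(w)$ be the minimizer of $\psi(x)-wx$. This is the proximal map of $\phi$, so it is 1-Lipschitz. Jensen's inequality in an eigenbasis of $W$ shows that $X+D=h(W)$. For $w\in\mathbb R$, put $W_w=W-wI$ and $X_w=X-h(w)I$. Then
$$\|X_wz+Dz\|=\|(h(W)-h(w)I)z\|\le\|W_wz\|\qquad\forall z. \tag{8}$$

Let $\ell=d/24$. For each integer $i$, let $E_i$ be the spectral projector of $W$ for $[i\ell,(i+1)\ell)$. At most $n$ of these are nonzero. We distinguish two cases.

*Case (i): $\|DE_i\|\ge d/6$ for some $i$.* Choose a unit vector $v$ in the range of $E_i$ with $\|Dv\|\ge d/6$, and let $w=(i+\frac12)\ell$. Then $\|W_wv\|\le d/48$, and (8) gives $\|X_wv\|\ge7d/48$. Take
$$\Delta=X\{v,h(w)\}-X=-v(X_wv)^T-(X_wv)v^T+(v^TX_wv)vv^T .$$

Let $\psi_w(x)$ be $\psi(x)-wx$ minus its minimum value. Then $\psi_w(h(w))=0$ and $\psi_w(x)\ge\frac12(x-h(w))^2$. Moreover, (7) remains true with $\psi_w,W_w$ in place of $\psi,W$. Applying (6) to $\psi_w$, we obtain
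$$\begin{aligned}q_\lambda(\Delta)&\le-v^T\psi_w(X)v+(W_wv)^T(2I-vv^T)X_wv\\&\le-\tfrac12\|X_wv\|^2+2\|W_wv\|\,\|X_wv\|\ \le\ -d^2/220 .\end{aligned}$$
This is stronger than required.

*Case (ii): $\|DE_i\|<d/6$ for all $i$.* Let $z$ be a unit vector with $|z^TDz|=d$. Put $z_i=E_iz$ and $p_i=\|z_i\|^2$. In the sum $\sum_{i,j}z_i^TDz_j$, the terms with $|i-j|\le1$ contribute at most $3\cdot d/6$ in absolute value.

Apply Lemma 6.1 to $S=\{i:E_i\ne0\}$. Write $E_A=\sum_{i\in A}E_i$, and let $\beta=\max_l\|E_{A_l}DE_{B_l}\|$. The remaining terms give
$$\frac d2\le\sum_l2\beta\sqrt{p(A_l)p(B_l)}\le165\,\beta\ln(2n). \tag{9}$$

Let $(A,B)$ attain $\beta$. Because this pair is separated, there are $w\in\mathbb R$ and $\theta\ge\ell/2$ with the following property. The eigenvalues of $W_w$ have modulus at most $\theta$ on the range of $E_B$, and at least $3\theta$ on the range of $E_A$.

Choose unit vectors $\xi$ and $v$ in the ranges of $E_A$ and $E_B$ with $\xi^TDv=\beta$. Define a unit vector $u$ in the range of $E_A$ and a number $\rho>0$ by $W_wu=\rho\xi$. Then $u\perp v$ and $\rho\ge3\theta\ge d/16$. By (8),
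$$\|W_wu\|,\ \|W_wv\|\le\rho,\qquad\|X_wu\|,\ \|X_wv\|\le17\rho. \tag{10}$$

Let $K=uv^T-vu^T$ and $X(\alpha)=e^{\alpha K}Xe^{-\alpha K}$. The matrix $e^{\alpha K}-I$ has rank at most two, so $X(\alpha)-X$ is a move. Since $X(\alpha)$ has the same eigenvalues as $X$, (7) gives
$$g(\alpha):=q_\lambda(X(\alpha)-X)=-\langle W,X(\alpha)-X\rangle .$$

Because $X+D$ commutes with $W$,
$$g'(0)=\langle[K,W],X\rangle=-\langle[K,W],D\rangle=2u^T(W_wD-DW_w)v\ge2(\rho-\theta)\beta\ge\tfrac43\rho\beta .$$
Here we used $u^TW_wDv=\rho\beta$. We also used $|u^TDW_wv|\le\beta\theta$, which holds because $W_wv$ lies in the range of $E_B$.

Next, $g''(\alpha)=\langle[K,W],[K,X(\alpha)]\rangle$, and $[K,X(\alpha)]$ is orthogonally similar to $[K,X]$. Hence (10) gives, for all $\alpha$,
$$|g''(\alpha)|\le\|[K,W_w]\|_F\,\|[K,X_w]\|_F\le4\|W_wK\|_F\|X_wK\|_F\le136\rho^2 .$$
Taking $\alpha=-g'(0)/(136\rho^2)$ and using (9), we obtain
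$$g(\alpha)\le-\frac{\beta^2}{153}\le-\frac{d^2}{153\cdot330^2\ln^2(2n)}\le-\frac{d^2}{\kappa^2}.\qquad∎$$

Duality now restores the linear constraints.

**Proposition 6.2.** *At every $X\in\mathcal X$ there is a mixture with $\delta\ge\sigma$.*

**Proof.** For each $\lambda$, Lemma 5.1 with $Y=X+D_\lambda$ gives a move with $q_\lambda\le-\gamma_\lambda/n$. Together with Proposition 6.1, this yields a move $\Delta_\lambda$ with
$$-q_\lambda(\Delta_\lambda)\ge\sigma_\lambda\ge\sigma. \tag{11}$$

For $y\in\mathbb R^m$, let $\omega(y)$ be the infimum of $q(\Delta)$ over moves with $\mathcal A\Delta=y$. The moves form a closed set, and $q$ is lsc and strongly convex. So $\omega$ is proper and lsc, the infimum is attained when finite, and $\omega(y)/\|y\|\to\infty$ as $\|y\|\to\infty$.

The convex hull of such a function is lsc, and each of its finite values is attained by a convex combination of $m+1$ points [14, Corollary 3.47]. Hence some mixture has
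$$\delta=-\omega^{**}(0)=\inf_\lambda\omega^*(\lambda).$$
Finally, $\omega^*(\lambda)$ is the supremum of $-q_\lambda$ over all moves, which is at least $\sigma$ by (11). ∎

The move $\Delta_\lambda$ is constructed from eigenvectors and singular vectors, so rule (5) is explicit when $m=0$.

For $m\ge1$, the rule can be met with $\upsilon=\frac12$ by the ellipsoid method, under a Slater-type condition. Suppose $\gamma>0$ and we know points $Y_i^\pm\in\operatorname{dom}P$ such that $\mathcal AY_i^\pm-b$ is $\pm\tau$ times the $i$th unit vector, where $\tau>0$. Let $M\ge0$ bound all $q(Y_i^\pm-X)$.

For a finite set $\mathcal M$ of moves containing $0$, put $\nu(\lambda)=\max_{\Delta\in\mathcal M}-q_\lambda(\Delta)$. By linear programming duality, the best mixture from $\mathcal M$ has $\delta=\min\nu$. Start with $0$ and the moves that Lemma 5.1 gives for the $Y_i^\pm$. Then $\nu(\lambda)\ge(\tau\|\lambda\|_\infty-M)/n$, so $\nu\ge\sigma$ outside the cube $\Omega$ of radius $r=(M+n\sigma_0)/\tau$ about the origin.

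Run the ellipsoid method on $\Omega$. At each center $\lambda\in\Omega$, add $\Delta_\lambda$ to $\mathcal M$. Stop if $\mathcal A\Delta_\lambda=0$, and otherwise keep the half-space $\{\lambda':(\lambda'-\lambda)^T\mathcal A\Delta_\lambda\le0\}$. Strong convexity of $q_\lambda$ gives
$$\|\mathcal A\Delta_\lambda\|\le N:=2\|\mathcal A\|\max_{\lambda\in\Omega}\sqrt{2\gamma_\lambda/L},$$
where $\|\mathcal A\|$ is taken with respect to the Frobenius norm. If $\nu(\bar\lambda)<\sigma/2$, then by (11) every point of $\Omega$ within $\sigma/(2N)$ of $\bar\lambda$ has survived all cuts. Since $\sigma\ge\gamma/n$, the volume bound for the ellipsoid method excludes this after $O(m^2\ln(2m+mnrN/\gamma))$ steps.

## 7 Lower bounds

We now show that the rank in Proposition 5.1 and the logarithm in Proposition 6.1 are both necessary. In this section $\mathbb S$ has one block and $P$ is the indicator function of the semidefinite cone.

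For a fixed $p\times p$ matrix $H$ and a parameter $\tau\ge1$, let $\Lambda=\operatorname{diag}(\tau,\tau^2,\dots,\tau^p)$ and
$$X^0=\begin{pmatrix}\Lambda&0\\0&0\end{pmatrix},\qquad G=\begin{pmatrix}0&-H\\-H^T&\Lambda\end{pmatrix},\qquad g_\tau(\Delta)=\langle G,\Delta\rangle+\tfrac12\|\Delta\|_F^2 .$$

**Lemma 7.1.** *The matrices $\Delta$ with $X^0+\Delta\succeq0$ and $g_\tau(\Delta)\le0$ are bounded uniformly in $\tau$. Any limit of such matrices as $\tau\to\infty$ has the form*
$$\begin{pmatrix}*&B\\B^T&0\end{pmatrix}$$
*with $B$ lower triangular. Along the convergent sequence, $\liminf g_\tau(\Delta)\ge\|B\|_F^2-2\langle H,B\rangle$.*

**Proof.** Denote the blocks of $\Delta$ by $\Delta_{11},\Delta_{12},\Delta_{22}$. We have $\Delta_{22}\succeq0$ and
$$g_\tau(\Delta)=\langle\Lambda,\Delta_{22}\rangle-2\langle H,\Delta_{12}\rangle+\tfrac12\|\Delta\|_F^2 .$$
The first term is nonnegative, which gives the uniform bound and the last assertion. It also follows that $(\Delta_{22})_{jj}=O(\tau^{-j})$, so $\Delta_{22}\to0$. The principal minors of order two of $X^0+\Delta$ then give $(\Delta_{12})_{ij}^2=O(\tau^{i-j})$, which tends to zero for $i<j$. ∎

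**Theorem 7.1.** *Let $m\ge0$, $n=2m+2$, $T\ge1$ and $0<\eta<1$. There is an instance of (1), in which $f$ is quadratic with identity Hessian, and a feasible $X^0$ with $n/8\le e^0\le n/2$, for which the following holds. If $X^1,\dots,X^T$ are feasible and*
$$F(X^k)\le F(X^0),\qquad\operatorname{rank}(X^k-X^{k-1})\le2m+1\qquad(1\le k\le T),$$
*then $e^T\ge(1-\eta)e^0$.*

**Proof.** Let $p=m+1$, $H=I$ and $f(X)=g_\tau(X-X^0)$. The $m$ equations require the diagonal entries of the upper right block of $X$ to be equal.

We have $F(X^0)=0$ and $F\ge-p$. The choice $\Delta_{11}=0$, $\Delta_{12}=I/2$, $\Delta_{22}=\Lambda^{-1}/4$ is feasible and has $g_\tau\le-p/4$. Thus $p/4\le e^0\le p$.

Suppose the conclusion fails for every $\tau$. By Lemma 7.1, we may let $\tau\to\infty$ along a sequence for which $X^k-X^0$ converges for all $k\le T$. The upper right block of the $k$th limit is lower triangular with a constant diagonal $t_k$, and $t_0=0$. The lower right block is zero.

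The limit of $X^k-X^{k-1}$ therefore has determinant $\pm(t_k-t_{k-1})^{2p}$. It is a limit of singular matrices, so $t_k=t_{k-1}$. Hence $t_T=0$, and Lemma 7.1 gives $\liminf F(X^T)\ge0$. This contradicts $F(X^T)<-\eta e^0\le-\eta p/4$. ∎

Padding with zeros extends the theorem to all $n\ge2m+2$. On the same instances, steps of rank $2m+2$ multiply the gap by at most $1-1/(16n)$ per iteration, by Theorem 4.2(b) with $L=4$ and $\mu=1$. The entries of these instances grow with $\tau$, so there is no conflict with Proposition 5.2.

**Theorem 7.2.** *Let $n=2p$, $m=0$ and $L=1$. There are a linear $f$ and a point $X\succeq0$ at which $\|D_0\|\ge\ln p-1$, while every $\Delta$ of rank at most $r$ has $q(\Delta)\ge-\pi^2r/2$.*

**Proof.** We use the classical example for triangular truncation [9]. Let $H_{ij}=1/(i-j)$ for $i\ne j$, and $H_{ii}=0$. Hilbert's inequality states that $\|H\|\le\pi$. Take $f=\langle G,\cdot\rangle$ and $X=X^0$. For $\Delta$ of rank at most $r$,
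$$q(\Delta)\ge-\pi\sqrt r\,\|\Delta\|_F+\tfrac12\|\Delta\|_F^2\ge-\pi^2r/2.$$

Let $H_-$ be the lower triangular part of $H$. The choice $\Delta_{11}=0$, $\Delta_{12}=H_-$, $\Delta_{22}=H_-^T\Lambda^{-1}H_-$ is feasible, and its value tends to $-\|H_-\|_F^2$ as $\tau\to\infty$. For lower triangular $B$,
$$\|B\|_F^2-2\langle H,B\rangle=\|B-H_-\|_F^2-\|H_-\|_F^2.$$
Lemma 7.1 therefore forces the upper right block of $D_0$ to converge to $H_-$. Testing on the vector of ones gives $\|H_-\|\ge\sum_{k=2}^p1/k>\ln p-1$. It remains to take $\tau$ large. ∎

## 8 Conclusions and Extensions

The Gauss-Southwell-$q$ principle holds for all convex trace functions under linear constraints. The least rank that gives a data-independent guarantee is $2m+2$, and twice that rank gives rates in the nuclear norm.

Rectangular blocks are also covered. Suppose a block $Z$ is penalized by the sum of $\phi$ over its singular values, with $\phi$ even and $\phi(0)=0$. Regard $Z$ as the upper right block of a symmetric matrix $X$, use the penalty $\frac12\operatorname{tr}\phi(X)$, and let $f$ and $\mathcal A$ ignore the two diagonal blocks. Setting those blocks to zero averages $X$ with $-JXJ$, where $J=\operatorname{diag}(I,-I)$, so it does not increase $P$. This can be done after every iteration without affecting Section 4. The change in $Z$ is a submatrix of the step, so the rank bounds persist.

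When every $Z$ is a column, this is the group Lasso. Proposition 5.1 then selects at most $m+1$ groups. For a scalar quadratic model, this answers the selection question in [15, Section 8].

Several questions remain. Does Proposition 6.1 hold with moves of rank two? Is $\ln^2n$ needed in Theorem 4.2? Theorem 7.2 shows only that it is needed in Proposition 6.1. Can suitable moves be found without a full eigendecomposition?

## 9 Appendix: Proof of Lemma 6.1

Call $p(A)+p(B)$ the cost of the pair $(A,B)$. All intervals below are sets of integers, and the members of each pair are intersected with $S$. A separated pair never covers two adjacent integers. If $|S|\le2$, at most one pair is needed, and its cost is at most $p(S)$.

Let $N=|S|\ge3$. Let $t\in\{1,2,4,\dots\}$ be least such that some interval of $t$ integers contains at least $N/5$ points of $S$. There are $t+1$ integers $c$ for which $I=[c,c+2t)$ contains this interval.

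For each of them, $|S\setminus I|\le4N/5$. Also $|S\cap I|\le4N/5$. When $t\ge2$, this follows from minimality by splitting $I$ into four equal parts. When $t=1$, it follows from $2\le4N/5$.

We first cover the pairs $\{i,j\}$ with exactly one element in $I$. Those with the other element outside $3I$ are covered by $(S\setminus3I,\ S\cap I)$, at cost at most $p(S)$. The rest lie in $[z-2t,z)\times[z,z+2t)$ for $z=c$ or $z=c+2t$.

For each such $z$ and each $r=t,t/2,\dots,1$, use the two separated pairs
$$\big([z,z+2r),\ [z-2r,z-r)\big)\qquad\text{and}\qquad\big([z-r,z),\ [z+r,z+2r)\big).$$
They cover, once each, the pairs that lie in $[z-2r,z)\times[z,z+2r)$ but not in $[z-r,z)\times[z,z+r)$. Only the adjacent pair $\{z-1,z\}$ is left at the end.

The cost for given $z$ and $r$ is at most $2p([z-2r,z+2r))$. For either choice of $z$, a point lies in this interval for at most $4r$ values of $c$. The average over $c$ of the total of these costs is therefore at most
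$$2\sum_r\frac{8r}{t}\,p(S)\le32\,p(S).$$
Fix a $c$ whose cost is at most the average. The total cost at this stage is at most $33\,p(S)$.

Now apply the same construction to $S\cap I$ and to $S\setminus I$. The sets at each level of the recursion are disjoint. At most $5\ln(2n)$ levels contain a set with two or more points. Summing over the levels proves the lemma. ∎

## References

[1] M. A. Abam and S. Har-Peled, New constructions of SSPDs and their applications, *Comput. Geom.* 45 (2012), 200–214.

[2] Z. Allen-Zhu, E. Hazan, W. Hu and Y. Li, Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls, *NIPS*, 2017.

[3] A. I. Barvinok, Problems of distance geometry and convex properties of quadratic maps, *Discrete Comput. Geom.* 13 (1995), 189–202.

[4] R. W. Brockett, Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems, *Linear Algebra Appl.* 146 (1991), 79–91.

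[5] M. Dudík, Z. Harchaoui and J. Malick, Lifted coordinate descent for learning with trace-norm regularization, *AISTATS*, 2012.

[6] D. Garber, Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity, arXiv:2608.09569, 2026.

[7] E. Hazan, Sparse approximate solutions to semidefinite programs, *LATIN*, 2008.

[8] S. P. Karimireddy, A. Koloskova, S. U. Stich and M. Jaggi, Efficient greedy coordinate descent for composite problems, *AISTATS*, 2019.

[9] S. Kwapień and A. Pełczyński, The main triangle projection in matrix spaces and its applications, *Studia Math.* 34 (1970), 43–68.

[10] A. S. Lewis, Convex analysis on the Hermitian matrices, *SIAM J. Optim.* 6 (1996), 164–177.

[11] J. Nutini, M. Schmidt, I. H. Laradji, M. Friedlander and H. Koepke, Coordinate descent converges faster with the Gauss-Southwell rule than random selection, *ICML*, 2015.

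[12] G. Pataki, On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, *Math. Oper. Res.* 23 (1998), 339–358.

[13] A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington and J. She, Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm, arXiv:2307.01169, 2023.

[14] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[15] P. Tseng and S. Yun, Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization, *J. Optim. Theory Appl.* 140 (2009), 513–535.

[16] Z. Wen, D. Goldfarb and K. Scheinberg, Block coordinate descent methods for semidefinite programming, in *Handbook on Semidefinite, Conic and Polynomial Optimization*, Springer, 2012.

[17] A. Yurtsever, J. A. Tropp, O. Fercoq, M. Udell and V. Cevher, Scalable semidefinite programming, *SIAM J. Math. Data Sci.* 3 (2021), 171–200.
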